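# Sharp Limits of Best Arm Identification in Stochastic Rising Bandits of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stochastic Rising Bandit (SRB), each arm is a learner whose expected reward improves with training. Under concavity alone, no budget guarantees a good selection, so existing results require curves that flatten quickly or have a known parametric form. We determine what can be achieved from shape information alone. Concavity is order 2 in the hierarchy of $k$-monotone curves, whose top level contains the learning curves of random search and of gradient descent on least squares. Across this hierarchy, we find the minimax simple regret and cumulative regret, with their leading constants. With $K$ arms, budget $T$ and noise level $\sigma$, learning is possible exactly when $K=o(\min\{k,\log(T/\sigma^2)\})$. We also determine the complexity of fixed-budget Best Arm Identification (BAI) at every order, up to a polylogarithmic factor in each gap. At infinite order it is multiplicative in the gaps and lies between $\prod_i\Delta_i^{-3}$ and $\prod_i\Delta_i^{-\pi}$. Not knowing this complexity raises it to a power $\log K+O(1)$, which we compute exactly.

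## 1 Introduction

SRBs (Metelli et al., 2022) are rested bandits with non-decreasing, concave expected rewards. Mussi et al. (2024) studied their fixed-budget BAI problem: using $T$ pulls in total, find the arm that would be best after $T$ pulls of its own. The guarantees of their algorithms, R-UCBE and R-SR, require the relevant curves to flatten early enough. Some further information is needed, since even two noiseless concave arms can force linear regret (Fiandri et al., 2024).

Mussi et al. also observed that passing from monotonicity to concavity changes what can be learned. We follow this step through all higher orders and ask: *which shape constraints allow us to select among learners that are still improving when the budget ends, and at what cost?*

**Motivating Example.** In algorithm selection and hyperparameter optimization, the expected loss after $n$ steps often takes one of three forms.

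- Random search with score distribution function $F$ on $[0,1]$ has loss $\int_0^1F(v)^n\,dv$.
- Gradient descent on least squares with step size $\eta$ has excess loss $\sum_jw_j(1-\eta\lambda_j)^{2n}$.
- The main synthetic benchmark of Mussi et al. uses power laws $(1+n/b)^{-\psi}$.

All three are mixtures of decaying exponentials, so their derivatives of every order alternate in sign. Existing guarantees do not exploit this. For instance, let $\mu_1(n)=1-e^{-n/T}$ and $\mu_2(n)=\frac23(1-e^{-2n/T})$. Arm 1 wins by more than $0.05$, but trails until $n=T\log2$. The error probability of R-SR tends to one as $T$ grows, and the budget condition of R-UCBE never holds. On every such instance, our identification algorithms can make the error exponentially small in $T$.

**Original Contributions.**

- We determine how accurately a noisy curve of order $k$ can be extrapolated, for every $k$ (Section 3).
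- We identify the minimax complexity $H_k$ of BAI (Theorems 4.1 and 6.1). At infinite order it solves
$$\sum_{i=1}^K\sin\Big(\pi\,\frac{\log(1/\Delta_i)}{\log H_\infty}\Big)=1.$$
We also find the exact price of not knowing $H_\infty$ (Theorems 5.1 and 6.2).
- We find the minimax regrets and their leading constants, jointly in $K,k,T,\sigma$ (Theorems 5.2 and 6.3). For $k=\infty$ and fixed $K,\sigma$, the simple regret is
$$(1+o(1))\,\frac{\pi(K-1)}{e}\cdot\frac{\log\log T}{\log T}.$$

Appendix A contains all proofs.

## 2 Problem Formulation

**SRBs of Order $k$.** There are $K\ge2$ arms and a budget $T\ge5K$. The $n$-th pull of arm $i$ returns $X_{i,n}$, which equals $\mu_i(n)$ plus noise that is centered and $\sigma^2$-subgaussian given the past. We assume $1/T\le\sigma^2\le T/e$. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

For an integer $k\ge2$, let $\mathcal G_k$ be the set of continuous $g:[0,\infty)\to[0,1]$ such that $(-1)^jg^{(j)}$ is non-negative, non-increasing and convex on $(0,\infty)$ for $0\le j\le k-2$. The members of $\mathcal G_\infty=\bigcap_k\mathcal G_k$ are called completely monotone.

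**Assumption 2.1 (Order $k$).** For every arm, $\mu_i(n)=1-g_i(n/T)$ with $g_i\in\mathcal G_k$.

Order 2 is the usual concave model, with $\mu_i(0)\ge0$. Each class is closed under mixtures, under products (by Leibniz's rule), and under rescaling of time. In particular, the assumption places no restriction on the speed of convergence.

By the theorems of Williamson (1956) and Bernstein (1929), $g\in\mathcal G_k$ if and only if
$$g(y)=\int_{[0,\infty)}\phi_k(sy)\,dw(s),\qquad \phi_k(y)=(1-y/k)_+^{k-1},\quad\phi_\infty(y)=e^{-y},\tag{1}$$
for a non-negative measure $w$ of mass at most one.

**Learning Problem.** An algorithm pulls arm $i$ a total of $N_i$ times and recommends an arm $\hat I$. Following Mussi et al. (2024), the *simple regret* evaluates that arm at the training level it actually reached. We also consider the *cumulative regret*:
$$r_T=\max_i\mu_i(T)-\mathbb E\,\mu_{\hat I}(N_{\hat I}),\qquad R_T=\max_i\sum_{n=1}^T\mu_i(n)-\mathbb E\sum_i\sum_{n=1}^{N_i}\mu_i(n).$$
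Their minimax values over SRBs of order $k$ are $r_T^*$ and $R_T^*$.

For identification we assume a unique best arm, and we label the arms by decreasing $\mu_i(T)$ in the analysis. The *error probability* $e_T$ is the probability of recommending any other arm. We set $\Delta_i=\mu_1(T)-\mu_i(T)$ for $i\ge2$, and $\Delta_1=\Delta_2$.

**Extrapolation Exponent.** Let $L>0$, to be read as a logarithmic signal-to-noise ratio. Let $\xi$ be the absolute value of a standard Cauchy variable, and put
$$\Theta=\min\{k\xi,\tau\},\qquad\text{where $\tau$ is chosen so that }\mathbb E\,\Theta=L/\pi.$$
For $p\ge0$, define the increasing functions
$$x(p)=\exp\mathbb E\log\frac p{\sqrt{p^2+\Theta^2}},\qquad u(p)=\mathbb E\Big[\Theta\arctan\frac p\Theta\Big].$$
The *extrapolation exponent* $U=U_{k,L}:[0,1)\to[0,L/2)$ and the *effective order* $m=m_{k,L}$ are given by
$$U(x(p))=u(p),\qquad m=\exp\mathbb E\log\Theta.$$
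We set $U^{-1}(u)=1$ for $u\ge L/2$. As we will show, spending a fraction $x$ of the budget on an arm reveals its final value to accuracy about $e^{-U(x)}$.

**Lemma 2.2.**

1. *$U$ is non-decreasing in $L$, and $0\le\partial\log m/\partial\log L\le1$.*
2. *For $k=\infty$, we have $U(x)=\frac L\pi\arcsin x$ and $m=L/\pi$. For $k<\infty$ and $L\to\infty$, we have $U(x)\to k\log\frac1{1-x}$ and $m\to k$.*
3. *$c\min\{k,L\}\le m\le\min\{k,L\}$. For $x\le1/2$, we have $U(x)\asymp mx$ and $U'(x)\le2L$. As $x\to0$, $U(x)/(mx)\to1$ uniformly in $k$ and $L$.*

**Complexity Index.** Define
$$H_k(\boldsymbol\Delta)=\inf\Big\{e^L:\ L>0,\ \sum_{i=1}^KU_{k,L}^{-1}\big(\log(1/\Delta_i)\big)\le1\Big\}.$$
This is the smallest signal-to-noise ratio at which the budget suffices to resolve every arm to the scale of its gap. For finite $k$, Lemma 2.2 shows that $H_k$ is finite if $\sum_i(1-\Delta_i^{1/k})<1$, and infinite if this sum exceeds one.

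Our upper and lower bounds evaluate $H_k$ at slightly perturbed gaps. For a sufficiently large universal constant $C_1$, let
$$\Lambda_i=C_1\log^2(e/\Delta_i),\qquad\underline\Delta_i=\Delta_i/\Lambda_i,\qquad\overline\Delta_i=\Delta_i\Lambda_i.$$
We fix a universal $c_0\le1/8$ such that $\Delta_i\le c_0$ implies $\overline\Delta_i<1$.

## 3 Estimators

The following two-sided result underlies both the algorithms and the lower bounds.

**Theorem 3.1 (Extrapolation).** *Let $2\le k\le\infty$, $L>0$, $0<x\le1/2$ and $u=U_{k,L}(x)$.*

*(a) Let $g,\tilde g\in\mathcal G_k$ and $F(y)=\int_0^y(g-\tilde g)$. If $|F|\le e^{-L/2}$ on $[0,x]$, then*
$$|g(1)-\tilde g(1)|+|F(1)|\le C(1+u)^2e^{-u}.$$

*(b) There are $g^0,g^1\in\mathcal G_k$ such that $f=g^0-g^1$ is non-negative and*
$$f\le e^{-L/2}\ \text{ on }[0,x],\qquad f\ge c(1+u)^{-2}e^{-u}\ \text{ on }[1,\infty).$$

For $k=\infty$, the arcsine exponent is due to Brown and Grabovsky (2024). The formula for finite $k$ is new to our knowledge. So is the uniformity in $x$, $k$ and $L$, which the sharp regret constants require.

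**Cumulative-Fit Estimator.** After $n$ pulls of arm $i$, choose $\hat g\in\mathcal G_k$ that minimizes
$$\max_{j\le n}\Big|\sum_{l=1}^j\big(1-\hat g(l/T)-X_{i,l}\big)\Big|$$
up to an additive error of one. The predicted curve is $\hat\mu_{i,n}(l)=1-\hat g(l/T)$.

The estimator needs only $k$ and $T$. It can be computed by a linear program of polynomial size, because rounding $s$ in (1) to a grid of step $1/T$ on $[0,T^2]$ changes each summand by at most $1/T$.

**Lemma 3.2 (Concentration).** *Let $a\ge1$ satisfy $L_a:=\log\frac T{32\sigma^2a}>0$. For a universal constant $C_0$, put*
$$\beta(n)=C_0(1+u_n)^2e^{-u_n},\qquad u_n=U_{k,L_a}(n/T).$$
*With probability at least $1-2Ke^{-a}$, every fit with $1\le n\le T/2$ satisfies*
$$|\hat\mu_{i,n}(T)-\mu_i(T)|\le\beta(n),\qquad\Big|\sum_{l=1}^T\big(\hat\mu_{i,n}(l)-\mu_i(l)\big)\Big|\le T\beta(n).$$

## 4 Elimination Algorithm: X-SE

**Algorithm.** Extrapolating Successive Elimination (X-SE) takes an exploration parameter $a$. All arms start active. In round $n=1,2,\dots$, it pulls each active arm once and then discards each active arm $i$ with
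$$\hat\mu_{i,n}(T)+2\beta(n)<\max_{j\text{ active}}\hat\mu_{j,n}(T).$$
It stops when one arm remains or the budget cannot pay for another round. It then spends the remaining pulls on one active arm and recommends that arm.

**Bound on the Error Probability.** We first give the bound for a general order, and then make it explicit at infinite order.

**Theorem 4.1.** *Under Assumption 2.1, X-SE satisfies $e_T\le2Ke^{-a}$ whenever*
$$1\le a<\frac T{32\sigma^2H_k(\underline{\boldsymbol\Delta})}.$$

**Corollary 4.2.** *Let $k=\infty$, $H=H_\infty(\boldsymbol\Delta)$ and $P=\prod_i\Lambda_i^4$. Then $H$ is the unique solution, with $H\ge\Delta_2^{-6}$, of*
$$\sum_{i=1}^K\sin\Big(\pi\,\frac{\log(1/\Delta_i)}{\log H}\Big)=1,\qquad\text{and}\qquad\prod_{i=1}^K\Delta_i^{-3}\le H\le\prod_{i=1}^K\Delta_i^{-\pi}.$$
*Moreover, $H_\infty(\underline{\boldsymbol\Delta})\le HP$, and $H_\infty(\overline{\boldsymbol\Delta})\ge H/P$ if $\Delta_K\le c_0$. Hence X-SE with $a=\log(2K/\delta)$ has $e_T\le\delta$ whenever $T>32\sigma^2HP\log(2K/\delta)$.*

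This budget condition does not involve the increments of the curves, and this choice of $a$ needs no knowledge of the gaps. For equal gaps, $H=\Delta^{-\pi/\arcsin(1/K)}$. Two arms therefore have complexity $\Delta^{-6}$, compared with $\Delta^{-2}$ in a stationary bandit.

## 5 Phase-Based Algorithms: X-SR and X-ETC

To obtain the smallest error at a given budget, X-SE must be tuned using $H_k$. Our next algorithm, for $k=\infty$, has no parameter.

**Algorithm X-SR.** Let $\alpha_K\ge1$ be the number for which the fractions
$$x_j=\sin\Big(\frac{\arcsin(1/j)}{\alpha_K}\Big)\quad(2\le j\le K),\qquad x_1=x_2\tag{2}$$
sum to one. Then $\alpha_2=1$, and Taylor expansion gives $\alpha_K=\log K+O(1)$. For $j=K,\dots,2$, Extrapolating Successive Rejects brings each of the $j$ active arms to $\lfloor x_jT\rfloor$ pulls and rejects the one with the smallest predicted final value. It recommends the survivor.

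**Theorem 5.1.** *For $k=\infty$, X-SR satisfies*
$$e_T\le2K\exp\Big(-\frac T{32\sigma^2(HP)^{\alpha_K}}\Big).$$

**Algorithm X-ETC.** For regret, at any order, let
$$L=\log(T/\sigma^2),\qquad m=m_{k,L},\qquad\rho=m/K,\qquad a=\log(2L).\tag{3}$$
For large $\rho$, Extrapolating Explore-Then-Commit pulls each arm
$$n=\big\lfloor T\,U_{k,L_a}^{-1}(\log\rho+2\log\log\rho)\big\rfloor$$
times and spends the rest of the budget on a single arm. For simple regret, it picks the arm with the largest predicted final value. For cumulative regret, it picks the arm with the largest predicted total reward.

**Theorem 5.2.** *As $m/K\to\infty$, uniformly in the other parameters and over SRBs of order $k$, the two versions of X-ETC satisfy, respectively,*
$$r_T\le(1+o(1))\frac{K-1}{e\,m}\log\frac mK,\qquad R_T\le(1+o(1))\frac{(K-1)T}m\log\frac mK.$$

## 6 Lower Bounds

The results of this section hold for randomized algorithms and Gaussian noise of variance $\sigma^2$.

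**Error Probability.**

**Theorem 6.1.** *Fix $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le c_0$. Over SRBs of order $k$ whose ordered gaps are at least these values, every algorithm satisfies*
$$\sup e_T\ge\frac1{4K^2}\exp\Big(-\frac T{\sigma^2H_k(\overline{\boldsymbol\Delta})}\Big).$$

This matches Theorem 4.1 up to the perturbation of the gaps and a constant in the exponent. For $k=\infty$, error at most $\delta$ requires $T\ge\sigma^2(H/P)\log\frac1{4K^2\delta}$, so the product of inverse gaps is unavoidable. For finite $k$ with $\sum_i(1-\overline\Delta_i^{1/k})>1$, the worst-case error is at least $1/(4K^2)$ at every budget.

**Price of Adaptation.**

**Theorem 6.2.** *Fix $K$, $\sigma$, constants $B_1,B_2>0$ and $0<\alpha<\alpha_K$. No algorithm satisfies*
$$e_T\le B_1\exp\big(-T/(B_2H_\infty(\boldsymbol\Delta)^\alpha)\big)$$
*for all budgets and all SRBs of infinite order with a unique best arm.*

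In stationary bandits, not knowing the complexity multiplies it by a factor of order $\log K$ (Carpentier and Locatelli, 2016). Here it is raised to the power $\alpha_K$, and X-SR attains this power.

**Regret.**

**Theorem 6.3.** *With the notation of (3), as $m/K\to\infty$,*
$$r_T^*=(1+o(1))\frac{K-1}{e\,m}\log\frac mK,\qquad R_T^*=(1+o(1))\frac{(K-1)T}m\log\frac mK.$$
*If $m/K$ stays bounded, then $r_T^*$ and $R_T^*/T$ stay bounded away from zero. Consequently, each of them vanishes if and only if*
$$K=o\big(\min\{k,\log(T/\sigma^2)\}\big).$$

Thus no fixed finite order suffices for vanishing regret, even with two arms. Complete monotonicity suffices for any fixed number of arms.

## 7 Related Works

The closest work is Mussi et al. (2024), from which we take the identification problem and the simple regret. Their guarantees depend on how quickly the curves converge. The same holds for the regret bounds of Heidari et al. (2016), Metelli et al. (2022) and Fiandri et al. (2024), and for the analysis of successive halving by Jamieson and Talwalkar (2016). Cella et al. (2021) and Amichay and Mansour (2025) assume parametric curves instead.

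For general concave curves, the optimal competitive ratio is of order $\sqrt K$ (Blum and Ravichandran, 2025; Li, 2026). Blum et al. (2025) improve it under a stronger form of concavity, but it remains polynomial in $K$. Baby et al. (2026) study identification at a target time when sampling starts at that time, so no extrapolation is needed. For i.i.d. arms, Balagopalan et al. (2026) convert fixed-confidence guarantees into fixed-budget ones at logarithmic cost. Theorem 6.2 shows that adaptation has polynomial cost in our setting when $K\ge3$.

Brown and Grabovsky (2024) proved that two completely monotone functions with relative $L^2$ distance $\epsilon$ on $[0,1]$ have worst-case discrepancy $\epsilon^{(2/\pi)\arcsin(1/y)+o(1)}$ at a fixed point $y\ge1$. A logarithmic extrapolation range also appears in the prediction of unseen species (Orlitsky et al., 2016). Swersky et al. (2014) used mixtures of exponentials as a prior for training curves.

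Several of our tools are classical. Diagonalizing dilation kernels by the Mellin transform follows McWhirter and Pike (1978), and the outer function in Theorem 3.1 comes from Wiener–Kolmogorov prediction theory. The sampling schemes adapt Even-Dar et al. (2006) and Audibert et al. (2010). Perturbing one arm at a time in the lower bounds follows Carpentier and Locatelli (2016).

## 8 Discussion and Conclusions

Shape information alone permits selection among learners that have not converged. Each additional order of monotonicity allows a constant number of further learners, until noise caps their number at order $\log(T/\sigma^2)$.

These are worst-case results. On curves that saturate quickly, R-SR has a much better error exponent than the one guaranteed here. Our algorithms need a valid lower bound on the order, and we have not optimized the universal constants. We also retain the SRB model of centered noise around a deterministic curve. Extending the theory to the path-dependent fluctuations of a single training run remains open.

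## A Proofs and Derivations

### A.1 Proofs of Section 2

Let $\kappa=\min\{k,\tau\}$. For real $t$ and $\Re z\ge0$, define
$$A(t)=\int_0^{|t|}\arctan\frac kv\,dv,\qquad\Psi(z)=\int_0^\infty(1-e^{-zv})\,\frac{\mathbb E[1-\cos\Theta v]}{v^2}\,dv.$$
Since $\int_0^\infty(1-\cos\theta v)v^{-2}dv=\pi|\theta|/2$, the measure in this integral has mass $L/2$. Hence $\Psi$ is bounded and continuous on $\Re z\ge0$, and holomorphic inside. Also, $e^{-\Psi(z)}=\mathbb Ee^{-zZ}$ for a compound Poisson variable $Z\ge0$.

The product formula for cosines and the identity $\mathbb P(k\xi>v)=\frac2\pi\arctan(k/v)$ give
$$\Re\Psi(it)=\frac\pi2\,\mathbb E\min\{|t|,\Theta\}=\min\{A(t),L/2\},\qquad A(\tau)=L/2.\tag{4}$$
Differentiating under the integral gives $\Psi'(z)=\frac12\mathbb E\log(1+\Theta^2/z^2)$. Therefore
$$\Psi'(p)=\log\frac1{x(p)},\qquad\Psi(p)-p\Psi'(p)=u(p).\tag{5}$$
For the second identity, both sides vanish at zero and have derivative $\mathbb E[\Theta^2/(\Theta^2+p^2)]$.

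We use the standard integrals $\mathbb E\log\xi=0$ and $\frac12\mathbb E\log(1+b^2\xi^2)=\log(1+b)$. Since $\Theta\le k\xi$ and $\Theta\le\tau$, we obtain $x(p)\ge p/(p+\kappa)$. Moreover, $\Theta\ge\kappa\min\{\xi,1\}$ and $\mathbb P(\xi\ge1)=1/2$. Thus
$$x(p)\le\tfrac12\quad\Longrightarrow\quad p\le\kappa,\quad\mathbb P(\Theta\ge p)\ge\tfrac12,\quad\tfrac\pi8p\le u(p)\le p.\tag{6}$$

**Proof of Lemma 2.2.** (1) Increasing $L$ increases $\tau$, which increases $u(p)$ and decreases $x(p)$. With $q=\mathbb P(k\xi>\tau)$, we have $\partial_\tau\log m=q/\tau\le q/\mathbb E\Theta=\partial_\tau\log L$.

(2) For $k=\infty$, substitute $\Theta=L/\pi$. For finite $k$ and $\tau\to\infty$, monotone convergence gives $\Psi'(p)\to\log(1+k/p)$ and $m\to k$. By (5), $x(p)\to p/(p+k)$ and $u(p)\to k\log(1+p/k)$.

(3) The bounds on $\Theta$ give $c\kappa\le m\le\kappa$ and $\pi\kappa/2\le L\le\pi\tau$, which proves the first claim. Next,
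$$\frac{u(p)}p=\mathbb E\Big[\frac\Theta p\arctan\frac p\Theta\Big],\qquad\frac{m\,x(p)}p=\exp\Big(-\frac12\mathbb E\log\big(1+p^2/\Theta^2\big)\Big).$$
Both are at most one. Replacing $\Theta$ by $\kappa\min\{\xi,1\}$ bounds them below by positive, decreasing functions of $p/\kappa$ that tend to one at zero. Since $p/\kappa\le x/(1-x)$, both comparisons of $U(x)$ with $mx$ follow. Finally, (5) gives $U'(x)=p/x\le p+\kappa\le2L$. ∎

### A.2 Proofs of Section 3

Write $\epsilon=e^{-L/2}$, and let $p$ satisfy $x(p)=x$.

The function $\phi_k$ is the survival function of a variable $B$, distributed as $k\cdot\mathrm{Beta}(1,k-1)$, or as a standard exponential if $k=\infty$. We have
$$b(t):=\mathbb EB^{-it}=k^{-it}\prod_{j=1}^{k-1}\frac j{j-it},$$
with limit $\Gamma(1-it)$ for $k=\infty$. Compare the sum $-\log|b(t)|=\frac12\sum_{j<k}\log(1+t^2/j^2)$ with the integral $A(t)=\frac12\int_0^k\log(1+t^2/j^2)\,dj$. Together with logarithmic differentiation, this gives
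$$e^{-A(t)}\le|b(t)|\le e\sqrt{1+t^2}\,e^{-A(t)},\qquad|b'(t)/b(t)|\le1+2|t|.\tag{7}$$

**Lemma A.1.** *If $|z|=p$ and $\Re z\ge0$, then $\Re[\Psi(z)-z\Psi'(p)]\ge u(p)$.*

*Proof.* Equality holds at $z=p$ by (5). Let $z=pe^{i\varphi}$ with $0<\varphi<\pi/2$, and put $\zeta=(p^2+\Theta^2e^{-2i\varphi})/(p^2+\Theta^2)$. The derivative of the left side in $\varphi$ is
$$-\frac p2\,\mathbb E\big[\sin\varphi\,\log|\zeta|+\cos\varphi\,\arg\zeta\big].$$
It is non-negative, because $|\zeta|\le1$ and $\arg\zeta\le0$. Symmetry and continuity complete the proof. ∎

**Proof of Theorem 3.1(a).** For $k=2$, (6) gives $u\le2$ and the claim is trivial. Let $k\ge3$.

*Step 1: decay of the Mellin transform.* With $q(y)=1/(1+y)\in\mathcal G_\infty$, set
$$h(y)=\frac{yF(y)}{(1+y)^3}=q(y)(1-q(y))^2\int_0^1(g-\tilde g)(\theta y)\,d\theta.$$
By the closure properties of $\mathcal G_k$, the function $h$ has the form (1) with a signed measure $w$ of total variation at most 8. Also $|h(y)|\le y^2/(1+y)^3$ everywhere, and $|h(y)|\le\epsilon y$ on $[0,x]$.

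Let $\hat h(z)=\int_0^\infty h(y)y^{-z-1}dy$. Then $|\hat h(it)|\le1/2$, and integration by parts gives
$$it\,\hat h(it)=-b(t)\int_{s>0}s^{it}\,dw(s).$$
By (7), $|\hat h(it)|\le Ce^{-A(t)}$.

*Step 2: continuation to the half-plane.* Split $\hat h=\hat h_0+\hat h_1$ into the integrals over $(0,x)$ and $(x,\infty)$. We have $|\hat h_0(it)|\le\epsilon$, so (4) gives $|\hat h_1(it)|\le Ce^{-\Re\Psi(it)}$.

The function $x^z\hat h_1(z)e^{\Psi(z)}$ is bounded and continuous on $\Re z\ge0$, and holomorphic inside. Its modulus is at most $C$ on the boundary, and hence everywhere by the Phragmén–Lindelöf principle. By (5) and Lemma A.1,
$$|\hat h_1(z)|\le Ce^{-u}\qquad\text{for }|z|=p,\ \Re z\ge0.\tag{8}$$

*Step 3: inversion.* For $s\ge0$, the inequalities $\arctan y\ge y/(1+y)$, $p\le k$ and $k\ge3$ give $A'(p+s)\ge3/(6+s)$. Lemma A.1 at $z=ip$ gives $A(p)\ge u$. Thus
$$e^{-A(p+s)}\le e^{-u}(1+s/6)^{-3}.$$
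In particular, the following inversion integrals converge absolutely:
$$h^{(j)}(1)=\frac1{2\pi}\int_{\mathbb R}(it)^j\,\hat h(it)\,dt,\qquad j=0,1.$$
We bound three contributions.

- The range $|t|>p$ contributes at most $C(1+p)e^{-u}$.
- On $|t|\le p$, the term $\hat h_0$ contributes at most $C(1+p)^2\epsilon$, and $\epsilon\le e^{-u}$.
- On $|t|\le p$, we move the integral of $z^j\hat h_1(z)$ to the semicircle in (8). It contributes at most $C(1+p)^2e^{-u}$.

Finally, $p\le8u/\pi$, $F(1)=8h(1)$ and $F'(1)=8h'(1)+4h(1)$. ∎

**Proof of Theorem 3.1(b).** We may assume $p\ge p_0:=82^2$. Indeed, suppose $p<p_0$, so that $u\le p_0$. A pair of curves constructed for larger $k,L,x$ satisfies the original constraints. Replace $k$ and $L$ by their maxima with a large universal integer, and then increase $x\le1/2$ if necessary. By Lemma 2.2(3), we can arrange $p_0\le u\le C$. The general case then gives $f\ge c$ on $[1,\infty)$, which suffices.

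Let $Z'$ be a Gamma variable with shape 2 and rate $p$, independent of $Z$. Put
$$Y=\log x+Z+Z',\qquad f_1(y)=\mathbb P(Y\le\log y).$$
The function $f_1$ is non-decreasing and vanishes on $[0,x]$. We show that $f_1(1)$ is large, and then approximate $f_1$ by a multiple of a difference of members of $\mathcal G_k$.

*Step 1: the value at one.* Tilt the law of $Z$ by the density $e^{\Psi(p)-pZ}$. The tilted law is compound Poisson, with mean $\Psi'(p)=\log(1/x)$ and variance
$$s^2=\frac1p\,\mathbb E\frac{\Theta^2}{\Theta^2+p^2}\in\Big[\frac1{4p},\frac1p\Big].$$
Its third cumulant is $\Psi'''(p)\le3s^2/p$.

For a compound Poisson variable with non-negative jumps, the Kolmogorov distance to the matching normal law is at most the third cumulant divided by $s^3$ (Korolev and Shevtsova, 2012). Here this is at most $3/(ps)$. Since $ps\ge41$, the event
$$-41/p\le Z-\log(1/x)\le-1/p$$
has tilted probability at least $(40\cdot0.24-6)/(ps)\ge p^{-1/2}$. Undoing the tilt with (5), and using $\mathbb P(Z'\le1/p)=1-2/e$, we obtain
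$$f_1(1)\ge c\,p^{-1/2}e^{-u}.\tag{9}$$

*Step 2: deconvolution.* Let
$$D(t)=\mathbb Ee^{-itY}=\frac{x^{-it}e^{-\Psi(it)}}{(1+it/p)^2},\qquad\chi(t)=\min\{1,(\tau+1-|t|)_+\}.$$
Let $\omega$ be the inverse Fourier transform of $\chi D/b$, which is real. We claim that $\|\omega\|_1\le Cp^{3/2}$.

Put $W(t)=(xm)^{it}\chi(t)D(t)/b(t)$. This is the transform of a translate of $\omega$, so Cauchy–Schwarz and Plancherel give $\|\omega\|_1\le\|W\|_2+\|W'\|_2$.

On the support of $\chi$, (4) gives $A(t)-\Re\Psi(it)\le\pi/2$. By (7),
$$|W(t)|\le CJ(t),\qquad J(t):=(1+t^2/p^2)^{-1}.$$
The boundary singularities of $\log(1+\theta^2/z^2)$ are logarithmic, so $t\mapsto\Psi(it)$ is locally absolutely continuous. Its derivative is $i\Psi'(it)$, where $|\Im\Psi'(it)|\le\pi/2$ and
$$\Re\Psi'(it)-\log m=-\log|t|+\tfrac12\mathbb E\log|1-t^2/\Theta^2|.$$
Together with (7), this gives
$$|W'(t)|\le CJ(t)\Big(1+|t|+\big|\log|t|\big|+\mathbb E\big|\log|1-t^2/\Theta^2|\big|\Big).$$
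The first three terms have $L^2$ norm at most $Cp^{3/2}$. For the last term, fix $\Theta=\theta$ and distinguish two regions.

- Where $\big||t|-\theta\big|\ge\theta/2$, the logarithm has modulus at most $1+2|t|+2\log(1+1/\theta)$.
- On the remaining set, its square integrates to $C\theta$, while $J^2\le(1+\theta^2/(4p^2))^{-2}$. The product of these bounds is at most $Cp$.

The norm for fixed $\theta$ is therefore at most $Cp^{3/2}(1+\log(1+1/\theta))$. Since $\kappa\ge p\ge1$, we have $\Theta\ge\min\{\xi,1\}$, and so $\mathbb E\log(1+1/\Theta)\le C$. Minkowski's inequality proves the claim.

*Step 3: the curves.* Let
$$f_2(y)=\int_{\mathbb R}\big(1-\phi_k(ye^{-v})\big)\,\omega(v)\,dv.$$
As functions of $\log y$, $f_1$ and $f_2$ are the distribution functions of finite signed measures with transforms $D$ and $\chi D$. The inversion formula, (4) and $p\le\tau$ give
$$|f_1-f_2|\le\frac1{2\pi}\int_{|t|\ge\tau}\frac{|D(t)|}{|t|}\,dt\le\frac\epsilon\pi\int_\tau^\infty\frac{p^2}{t^3}\,dt\le\epsilon.$$
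Set $\lambda=1/(2\|\omega\|_1+2)$ and $f=\lambda(f_2+\epsilon)$. Then $f$ has the form (1) with a signed measure of total variation at most one. The Jordan decomposition of that measure provides $g^0$ and $g^1$. Since $\lambda f_1\le f\le\lambda f_1+\epsilon$, the result follows from (9) and (6). ∎

**Proof of Lemma 3.2.** The noise accumulated on one arm is a martingale with subgaussian increments. By the exponential maximal inequality and a union bound, with probability at least $1-2Ke^{-a}$ all its partial sums, for all arms, are at most $\sigma\sqrt{2aT}$ in modulus. On this event, the first $n$ partial sums of the fitted and true curves differ by at most $2\sigma\sqrt{2aT}+1$.

Every non-increasing $g$ with values in $[0,1]$ satisfies
$$0\le\int_0^yg-\frac1T\sum_{1\le l\le yT}g(l/T)\le\frac1T.$$
So on $[0,n/T]$ the integrals of the two curves differ by at most $(2\sigma\sqrt{2aT}+2)/T\le e^{-L_a/2}$. Apply Theorem 3.1(a). Passing from $F(1)$ back to a sum costs $1/T\le e^{-u_n}$, which is absorbed in $C_0$. ∎

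### A.3 Proofs of Section 4

Write $\ell_i=\log(1/\Delta_i)$, and let $U=U_{k,L_a}$. Since $L_a\le2\log T$, Lemma 2.2(3) gives
$$U(\lfloor xT\rfloor/T)\ge U(x)-2\qquad(x\le1/2).\tag{10}$$
It follows that, for $x\le1/2$,
$$U(x)\ge\log(1/\underline\Delta_i)\quad\Longrightarrow\quad\lfloor xT\rfloor\ge1\ \text{ and }\ 4\beta(\lfloor xT\rfloor)<\Delta_i.\tag{11}$$
Indeed, the exponent after rounding is at least $\ell_i+2\log(1+\ell_i)+\log C_1-2\ge1$. The function $(1+u)^2e^{-u}$ decreases for $u\ge1$. Hence $\beta\le C_0e^2(3+\log C_1)^2\Delta_i/C_1$, which is below $\Delta_i/4$ for large $C_1$.

**Proof of Theorem 4.1.** Let $x_i=U^{-1}(\log(1/\underline\Delta_i))$. Since $e^{L_a}>H_k(\underline{\boldsymbol\Delta})$, we have $\sum_ix_i\le1$. The two largest terms are $x_1=x_2$, so every $x_i\le1/2$.

On the event of Lemma 3.2, the best arm is never discarded. By (11), arm $i\ge2$ cannot survive round $\lfloor x_iT\rfloor$. All the required rounds together cost at most $\sum_{i=1}^K\lfloor x_iT\rfloor\le T$ pulls, so they are completed. ∎

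**Proof of Corollary 4.2.** Lemma 2.2(2) gives the equation $\sum_i\sin\theta_i=1$, where $\theta_i=\pi\ell_i/\log H$. The two largest angles are equal, so every $\theta_i\le\pi/6$. The product bounds follow from $\frac3\pi\theta_i\le\sin\theta_i\le\theta_i$.

Implicit differentiation and $\sum_j\theta_j\ge1$ give
$$0\le\frac{\partial\log H}{\partial\ell_i}=\frac{\pi\cos\theta_i}{\sum_j\theta_j\cos\theta_j}\le\frac\pi{\cos(\pi/6)}<4.$$
Integrate along the segments from $(\ell_i)_i$ to $(\ell_i\pm\log\Lambda_i)_i$, on which the first two coordinates remain equal and largest. The last claim then follows from Theorem 4.1. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** Let $\tilde H=H_\infty(\underline{\boldsymbol\Delta})\le HP$ and $a=T/(32\sigma^2\tilde H^{\alpha_K})$. If $a<1$, the bound is trivial. Otherwise apply Lemma 3.2, with $L_a=\alpha_K\log\tilde H$.

In the equation defining $\tilde H$, the $j$-th largest term is at most $1/j$. Thus, for $j\ge2$,
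$$\log(1/\underline\Delta_j)\le\frac{\log\tilde H}\pi\arcsin\frac1j=U_{\infty,L_a}(x_j).$$
Among any $j$ active arms, some suboptimal arm has gap at least $\Delta_j$. By (11), its prediction is below that of the best arm. So the best arm is never rejected. ∎

**Proof of Theorem 5.2.** As $\rho\to\infty$, both $k$ and $L$ diverge. Hence $L_a/L\to1$, and $m_{k,L_a}\sim m$ by Lemma 2.2(1). By Lemma 2.2(3) and (10),
$$y:=\frac{(K-1)n}T\le(1+o(1))\frac{K-1}m\log\rho=o(1),\qquad\beta(n)=O(1/\rho).$$
The event of Lemma 3.2 fails with probability at most $K/L\le1/\rho$. On that event, the chosen arm is within $2\beta(n)$ of the best, in final value or in average reward as appropriate.

The chosen arm misses $yT$ pulls, each worth at most one. Thus $R_T/T\le y+O(1/\rho)$. For simple regret, (1) gives
$$g(1-y)-g(1)\le\sup_tt|\phi_k'(t)|\cdot\log\frac1{1-y}.$$
The supremum equals $(1-\frac1{k-1})^{k-2}$ for finite $k$, and $1/e$ for $k=\infty$. Hence $r_T\le(1+o(1))y/e+O(1/\rho)$. The terms $O(1/\rho)$ are negligible because $(K-1)/m\ge1/(2\rho)$. ∎

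### A.5 Proofs of Section 6

**Lemma A.2.** *Let two Gaussian instances, with laws $\mathbb P_0$ and $\mathbb P_i$, differ only in arm $i$. Suppose its means differ by at most $\epsilon$ on the first $\lfloor xT\rfloor\le T$ pulls. Then every event $E\subseteq\{N_i\le xT\}$ of the interaction satisfies*
$$\mathbb P_i(E)\ge\mathbb P_0(E)^2e^{-T\epsilon^2/\sigma^2},\qquad|\mathbb P_i(E)-\mathbb P_0(E)|\le\epsilon\sqrt T/\sigma.$$

*Proof.* Draw all rewards in advance. The event $E$ is determined by the random seed, the rewards of the other arms, and the first $\lfloor xT\rfloor$ rewards of arm $i$. On these variables, the likelihood ratio has second moment at most $e^{T\epsilon^2/\sigma^2}$, and the relative entropy is at most $T\epsilon^2/(2\sigma^2)$. Apply the Cauchy–Schwarz and Pinsker inequalities. ∎

**Construction for Theorems 6.1 and 6.2.** Suppose that $x_i\in(0,1/2]$ and $L_i>0$ satisfy
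$$\sum_ix_i\ge1,\qquad U_{k,L_i}(x_i)\le\log(1/\overline\Delta_i).\tag{12}$$
Theorem 3.1(b) provides $f_i=g_i^0-g_i^1$ with $f_i(1)\ge cC_1\Delta_i\ge12\Delta_i$. Set $\lambda_i=3\Delta_i/f_i(1)\le1/4$, and
$$v_1=\tfrac12,\qquad v_2=\tfrac12-\Delta_2,\qquad v_i=\tfrac12-2\Delta_i\quad(i\ge3).$$
For arm 1 only, exchange the names of $g_1^0$ and $g_1^1$. The base instance $\nu^{(0)}$ has curves
$$\mu_i(n)=v_i+\lambda_i\big(g_i^0(1)-g_i^0(n/T)\big).$$
The instance $\nu^{(i)}$ replaces $g_i^0(n/T)$ by $g_i^1(n/T)$ in arm $i$. All these curves have order $k$, since $\lambda_i\le\min\{v_i,1-v_i\}$.

In $\nu^{(1)}$, the final value of arm 1 falls by $3\Delta_2$, and arm 2 becomes best. In $\nu^{(i)}$ with $i\ge2$, the final value of arm $i$ rises by $3\Delta_i$, and arm $i$ becomes best. In every instance, the ordered gaps are at least $\Delta_2,\dots,\Delta_K$.

By (12), every run has an arm with $N_i\le x_iT$. If $e_T(\nu^{(0)})\le1/2$, then some $i$ satisfies $\mathbb P_0(\hat I=1,\ N_i\le x_iT)\ge1/(2K)$. Lemma A.2 therefore gives
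$$e_T(\nu^{(0)})>\tfrac12\qquad\text{or}\qquad e_T(\nu^{(i)})\ge\frac1{4K^2}\exp\Big(-\frac{Te^{-L_i}}{\sigma^2}\Big)\ \text{ for some }i.\tag{13}$$

**Proof of Theorem 6.1.** Take any $L>0$ with $e^L<H_k(\overline{\boldsymbol\Delta})$. Such values exist because $\overline\Delta_2<1$. Put $L_i=L$ and
$$x_i=\min\big\{1/2,\ U_{k,L}^{-1}(\log(1/\overline\Delta_i))\big\}.$$
Before truncation, the terms sum to more than one. If any term is truncated, then $x_1=x_2=1/2$. So (12) holds. Apply (13), and let $e^L$ increase to $H_k(\overline{\boldsymbol\Delta})$. ∎

**Proof of Theorem 6.2.** Write $j'=\max\{j,2\}$, and choose gaps with $\ell_j=M^{K+1-j'}$ for a large $M$. Take $x_j$ from (2). As $M\to\infty$, let
$$L_j:=\frac{\pi\log(1/\overline\Delta_j)}{\arcsin x_j}=(1+o(1))\frac{\alpha_K\,\pi\ell_j}{\arcsin(1/j')}.$$
Then (12) holds.

The gap vector of $\nu^{(j)}$ has $j'$ entries that are at least $e^{-\ell_j}$, and its other entries are at least $e^{-\ell_j/M}$. By the sine equation, its complexity $H^{(j)}$ satisfies
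$$\log H^{(j)}\le(1+o(1))\frac{\pi\ell_j}{\arcsin(1/j')}=(1+o(1))\frac{L_j}{\alpha_K}.$$
Since $\alpha<\alpha_K$, we can fix $M$ so that $B_2(H^{(j)})^\alpha\le\sigma^2e^{L_j}/2$ for every $j$. None of the gaps depends on $T$. For large $T$, the proposed guarantee contradicts both alternatives in (13). ∎

**Proof of Theorem 6.3.** Theorem 5.2 gives the upper bounds. For the lower bounds, fix $0<\eta\le1/10$ and $0<x'\le1/(4K)$. Let
$$L'=L+2\log(1/\eta),\qquad u=U_{k,L'}(x'),\qquad x=(1-\eta)x'.$$
After rescaling time, Theorem 3.1(b) gives a non-negative $f=g^0-g^1$ with
$$f\le\eta\sigma/\sqrt T\ \text{ on }[0,x],\qquad f\ge d:=c(1+u)^{-2}e^{-u}\ \text{ on }[1-\eta,\infty).$$
In the base instance, every arm has the curve
$$\mu(n)=1-(1-\eta)e^{-sn/T}-\eta g^0(n/T).$$
We take $s=1$ for simple regret and $s=1/\eta$ for cumulative regret. In alternative $i$, arm $i$ instead has the curve $\mu(n)+\eta f(n/T)$. Let $V$ be the algorithm's largest value of $r_T$, or of $R_T/T$, on these instances. By monotonicity, both losses are non-negative on every run.

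*Step 1: almost every arm must be explored.* Consider alternative $i$ on the event $N_i\le xT$.

- Recommending another arm incurs simple regret at least $\eta d$. Recommending arm $i$ incurs at least $(1-\eta)(e^{-1/2}-e^{-1})\ge\eta d$.
- The run misses the bonus $\eta f$ on at least $\eta T$ pulls where $f\ge d$. Its cumulative regret is thus at least $\eta^2dT$.

So either $V\ge\eta^3d$, or $\mathbb P_i(N_i\le xT)\le\eta$ for all $i$. In the latter case, Lemma A.2 gives $\mathbb P_0(N_i\le xT)\le2\eta$. The number $S$ of arms with $N_i>xT$ then satisfies
$$\mathbb E_0[S-1]\ge K(1-2\eta)-1\ge(1-4\eta)(K-1).\tag{14}$$

*Step 2: exploration is costly in the base instance.* The recommended arm misses at least $(S-1)xT$ pulls. Its simple regret is therefore at least
$$(1-\eta)\big(e^{-N_{\hat I}/T}-e^{-1}\big)\ge\frac{1-\eta}e\,(S-1)\,x.\tag{15}$$

For cumulative regret, note that $S\ge1$ because $Kx<1$. Remove the first $\lfloor xT\rfloor$ pulls from $S-1$ of the arms counted by $S$. This removes $Q=(S-1)\lfloor xT\rfloor\le T/2$ pulls, each worth at most $\mu(xT)$.

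The indices of the remaining pulls include every integer from one to their maximum, so the $t$-th smallest index is at most $t$. These pulls earn at most $\sum_{n=1}^{T-Q}\mu(n)$. The regret is thus at least
$$Q\big(\mu(T/2)-\mu(xT)\big)\ge(1-\eta)(S-1)\lfloor xT\rfloor\big(e^{-sx}-e^{-s/2}\big).\tag{16}$$

*Step 3: choice of $x'$.* If $\rho\to\infty$, choose $x'$ so that $u=(1-\eta)\log\rho$. Lemma 2.2 gives $x\sim(1-\eta)^2(\log\rho)/m$. In particular $Kx'\to0$, and $xT\to\infty$ because $m\le2\log T$.

The first alternative of Step 1 gives $V\ge\eta^3d=\rho^{-1+\eta-o(1)}$, which eventually exceeds the claimed rates. In the second alternative, combine (14) with (15) or (16). Letting first $\rho\to\infty$ and then $\eta\to0$ yields the constants $1/e$ and $1$.

If $\rho$ stays bounded, take $\eta=1/10$ and $x'=1/(4K)$. Then $u\le C(1+\rho)$, so $d$ is bounded away from zero. Since $T\ge5K$, we have $\lfloor xT\rfloor\ge xT/2$. Both alternatives now bound $V$ away from zero.

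The final equivalence follows from $m\asymp\min\{k,L\}$. ∎
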